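# Nonnegative matrix factorization of generic data: local minima and smoothed hardness

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonnegative matrix factorization (NMF) is solved in practice by local methods, and on noisy data. In this paper, we determine what noise does to the local problem. We first show that, for every rank and every data matrix outside a proper algebraic set, the second-order necessary conditions characterize the local minima of NMF and can be tested by linear algebra. The minimizers near a local minimum are organized by the bicliques of explicit bipartite graphs. The Łojasiewicz exponent is 1/2 at every stationary point, which gives linear convergence of block-coordinate descent. We then show that noise nevertheless does not make the problem tractable. Finding a stationary point at least as good as a given factorization is PLS-hard, even after an arbitrary inverse-polynomial perturbation of all the entries of a positive data matrix. Hence no smoothed polynomial-time algorithm exists unless all of PLS can be solved in randomized polynomial time. Unconditionally, every monotone alternating method needs exponentially many iterations on a whole ball of data of inverse-polynomial radius.

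**Keywords** Nonnegative matrix factorization · Local minima · Bicliques · Linear convergence · Smoothed complexity

## 1 Introduction

NMF approximates a data matrix by a sum of $r$ nonnegative rank-one matrices. It is NP-hard [22], already for $r=2$ [21]. One therefore starts from some factorization and improves it by a descent method, whose limit points are only guaranteed to be stationary.

Gillis and Glineur [12] described the local minima completely for a family of rank-one instances: they are the maximal bicliques of a bipartite graph. They also argued that their alternating scheme is unlikely to stop at a saddle point, and observed that it converges quickly.

For arbitrary data and rank, this leaves three questions. Which stationary points are local minima? How fast do local methods converge? Can their limit be computed efficiently? Since real data are noisy, we study these questions for almost all data and in the smoothed model of Spielman and Teng [19].

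### 1.1 Outline of the paper

Section 2 recalls the optimality conditions. In Sect. 3, we prove the following for every rank and almost every data matrix:

- A stationary point is a local minimum if and only if it has no critical direction of negative curvature. Linear algebra either finds such a direction or shows that there is none (Theorem 1).
- The Łojasiewicz inequality holds everywhere with exponent 1/2 (Theorem 2), so that block-coordinate descent converges linearly unless a factor vanishes (Corollary 1).

In Sect. 4, we show that no polynomial bound lies behind these statements:

- Every problem in the local search class PLS can be encoded in NMF in a way that survives all perturbations of inverse-polynomial size (Theorem 3).
- This gives smoothed hardness for all algorithms (Corollary 2), and an unconditional lower bound for alternating methods (Corollary 3).

Section 5 compares these results with earlier work.

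### 1.2 Notation

The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\circ$ is the component-wise product. The submatrix of $R$ with rows in $K$ and columns in $L$ is $R(K,L)$, and $R^\dagger$ is the pseudoinverse. Vectors indexed by a subset are extended by zeros. The $k$th columns of $U$ and $V$ are $u_k$ and $v_k$, and together they form the $k$th *factor*.

## 2 Nonnegative matrix factorization

Given $M\in\mathbb R^{m\times n}$ and $r\ge1$, we consider
$$\min_{U\in\mathbb R_+^{m\times r},\ V\in\mathbb R_+^{n\times r}} f(U,V)=\tfrac12\|M-UV^T\|^2. \tag{NMF}$$
Section 3 allows $M$ to have negative entries, as in [12]. The hard instances of Sect. 4 are positive.

Write $z=(U,V)$, $X=\phi(z)=UV^T$ and $R=M-X$, so that $\nabla f=-(RV,R^TU)$. Let $\pi(z)$ be the norm of the gradient after deleting its positive components at the zero coordinates of $z$. A feasible point is *stationary* if $\pi(z)=0$. It is *$\theta$-stationary* if $\pi\le\theta$ once the factors are rescaled to have $\|u_k\|=\|v_k\|$. A direction $\Delta$ is *feasible* if it is nonnegative on the zero coordinates of $z$, and then
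$$\langle\nabla f(z),\Delta\rangle\ge-\pi(z)\|\Delta\|. \tag{1}$$

At a stationary point, let $K_k$ and $L_k$ be the supports of $u_k$ and $v_k$. Strict complementarity fails on
$$I_k=\{i\notin K_k\mid (Rv_k)_i=0\},\qquad J_k=\{j\notin L_k\mid (R^Tu_k)_j=0\}.$$
Put $\hat K_k=K_k\cup I_k$ and $\hat L_k=L_k\cup J_k$. Let $\mathcal S\subseteq\hat{\mathcal S}$ be the coordinate subspaces with supports $(K_k,L_k)_k$ and $(\hat K_k,\hat L_k)_k$. The *critical directions* are the feasible directions in $\hat{\mathcal S}$. With $\mathcal J\Delta=\Delta U\,V^T+U\Delta V^T$, the Hessian form is
$$q(\Delta)=\|\mathcal J\Delta\|^2-2\sum_k\Delta u_k^TR\,\Delta v_k .$$
At a local minimum, $q$ is nonnegative on the critical directions.

*Remark 1* For arbitrary data, testing local minimality is co-NP-hard even for $r=1$. Take $C$ symmetric with $\|C\|<1$, $M=\mathrm{diag}(1,I-C)$ and $u=v=e_1$. If $C$ is copositive, the Cauchy–Schwarz inequality gives $a^TMb\le\|a\|\|b\|$ for all $a,b\ge0$, so this point is a global minimum. If $y\ge0$ and $y^TCy<0$, then $\Delta u=\Delta v=(0,y)$ gives $q<0$. Testing copositivity is co-NP-hard [15].

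Noise does not remove all degeneracy, as the following example shows.

*Example 1* Let $r=3$, $d>0$ and
$$M=\begin{pmatrix}1&1&-d\\-d&1&1\\-d&-d&1\end{pmatrix},\quad U=\begin{pmatrix}1&\alpha&0\\0&1&1-\beta\\0&0&1\end{pmatrix},\quad V^T=\begin{pmatrix}1&1-\alpha&0\\0&1&\beta\\0&0&1\end{pmatrix}.$$
For $\alpha,\beta\in[0,1]$, we have $UV^T=\max(0,M)$ exactly when $\alpha\beta=0$. Even up to scaling, the minimizers are not isolated, and strict complementarity fails at $\alpha=\beta=0$. The same happens for all nearby $M$.

## 3 Characterization of the local minima for generic data

Intuitively, the reason for our results is that, once $R$ is fixed, the stationarity equations are *linear* in $(U,V)$. The solutions for all data together can therefore be arranged in vector bundles, to which Sard's theorem applies.

### 3.1 Additional definitions and notation

Partition $\mathbb R^{m\times n}$ into finitely many smooth semialgebraic manifolds $\mathcal R$, on each of which every submatrix has constant rank [4, Ch. 9]. Fix such an $\mathcal R$ and sets $K_k\subseteq\hat K_k$, $L_k\subseteq\hat L_k$. For $R\in\mathcal R$, define the linear space
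$$\mathcal F(R)=\{(U,V)\in\mathcal S\mid Rv_k=0\text{ on }\hat K_k,\ \ R^Tu_k=0\text{ on }\hat L_k,\ \ \forall k\}.$$
Its dimension is constant on $\mathcal R$, so $\mathcal E=\{(R,z)\mid R\in\mathcal R,\ z\in\mathcal F(R)\}$ is a smooth vector bundle. Let
$$\Psi:\mathcal E\to\mathbb R^{m\times n},\qquad \Psi(R,z)=R+\phi(z).$$
We call $M$ *regular* if it is a regular value of each of these finitely many maps. The critical values of a smooth semialgebraic map form a semialgebraic set of positive codimension [4, Ch. 9]. Hence **all matrices outside a proper algebraic set are regular**.

In Sects. 3.2 and 3.3, $M$ is regular and $z$ is stationary. We use the sets of Sect. 2 and the manifold $\mathcal R$ containing $R$, so that $(R,z)\in\mathcal E$. We write $\mathcal F=\mathcal F(R)$, and $\mathcal N$ for the normal space of $\mathcal R$ at $R$. A pair of vectors $(a,b)$ is a *null pair* if $a\circ Rb=0$ and $b\circ R^Ta=0$.

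### 3.2 Key lemmas

**Lemma 1** *Every null pair satisfies $ab^T\in\mathcal N$. Moreover, $\mathcal J(\mathcal F)=\mathcal N$, and the kernel of $D\Psi(R,z)$ is $\{0\}\times(\mathcal F\cap\ker\mathcal J)$.*

*Proof* Take a curve in $\mathcal R$ through $R$, and let $A(t)$ be its submatrix on the supports of $a$ and $b$. Since $A(t)$ has constant rank, there is a smooth $b(t)$ with $b(0)=b$ and $A(t)b(t)=0$. Differentiating and using $a^TA(0)=0$ gives $a^T\dot A(0)b=0$. This proves the first claim.

For $\Delta\in\mathcal F$, both $(\Delta u_k,v_k)$ and $(u_k,\Delta v_k)$ are null pairs, so $\mathcal J(\mathcal F)\subseteq\mathcal N$. The surjective map $D\Psi$ vanishes on $\{0\}\times(\mathcal F\cap\ker\mathcal J)$. Therefore
$$mn=\operatorname{rank}D\Psi\le\dim\mathcal R+\dim\mathcal J(\mathcal F)\le\dim\mathcal R+\dim\mathcal N=mn,$$
and equality holds throughout. □

We say that a smooth function $g$ is *Morse–Bott* at $z$ if some submanifold $\mathcal Z$ through $z$ consists of critical points of $g$ and has tangent space $\ker\nabla^2g(z)$ at $z$. The next lemma is standard; see, e.g., [17].

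**Lemma 2** *If $g$ is Morse–Bott at $z$, then $|g-g(z)|\le C\|\nabla g\|^2$ near $z$. If also $\nabla^2g(z)\succeq0$, then $g-g(z)\ge c\operatorname{dist}(\cdot,\mathcal Z)^2$ near $z$, for some $c>0$.*

*Proof* Expand $g$ and $\nabla g$ at the nearest point of $\mathcal Z$. By continuity, the Hessian there is uniformly injective on the normal space of $\mathcal Z$. In the second case it is uniformly positive definite on that space. □

**Lemma 3** *Let $\mathcal S'$ be a coordinate subspace with $\mathcal S\subseteq\mathcal S'\subseteq\hat{\mathcal S}$ and supports $(K'_k,L'_k)_k$, and let*
$$\mathcal G'=\{\Delta\in\mathcal S'\mid R\Delta v_k=0\text{ on }K_k',\ \ R^T\Delta u_k=0\text{ on }L_k',\ \ \forall k\}.$$
*Then the restriction of $f$ to $\mathcal S'$ is Morse–Bott at $z$, and its Hessian has kernel $\mathcal G'\cap\ker\mathcal J$.*

*Proof* We have $\mathcal F\subseteq\mathcal G'$ and $\phi(\mathcal G')\subseteq\mathcal N$. By Lemma 1, $\phi:\mathcal G'\to\mathcal N$ is a submersion at $z$. Its fiber through $z$ is thus locally a manifold with tangent space $\mathcal G'\cap\ker\mathcal J$. The points of this fiber have residual $R$, so they are critical on $\mathcal S'$.

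Conversely, let $\Delta$ be in the kernel of the Hessian on $\mathcal S'$. Every $(R',z')\in\mathcal E$ is critical on $\mathcal S'$ for the data $\Psi(R',z')$. Differentiating this identity along a tangent vector $(\dot R,\dot z)$ of $\mathcal E$ gives
$$\langle\mathcal J\Delta,\,D\Psi(\dot R,\dot z)\rangle=\langle\Delta,\nabla^2f(z)\dot z\rangle=0 .$$
As $D\Psi$ is onto, $\mathcal J\Delta=0$. The kernel equation then reduces to $\Delta\in\mathcal G'$. □

### 3.3 Local minima

For each factor, define the Schur complement
$$S_k=R(I_k,J_k)-R(I_k,L_k)\,R(K_k,L_k)^\dagger\,R(K_k,J_k).$$
Let $G_k$ be the bipartite graph between $I_k$ and $J_k$ whose edges are the zero entries of $S_k$. We allow a biclique to have an empty side.

**Theorem 1** *Let $M$ be regular and $z$ stationary. The following are equivalent.*

*(a) The point $z$ is a local minimum of NMF.*

*(b) The form $q$ is nonnegative on the critical directions.*

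*(c) The form $q$ is positive semidefinite on $\mathcal S$. Moreover, for every $k$, the rows of $R(I_k,L_k)$ lie in the row space of $R(K_k,L_k)$, the columns of $R(K_k,J_k)$ lie in its column space, and $S_k\le0$.*

*In that case, all nearby feasible points with the same objective value have product $X$. Their supports are exactly those obtained by adding to each $(K_k,L_k)$ a biclique of $G_k$.*

*Proof* We know that (a) implies (b).

Assume (b). Then $q\ge0$ on $\mathcal S$. Suppose that the row condition fails for $i\in I_k$. There is then a vector $b$ supported on $L_k$, with $Rb=0$ on $K_k$ and $(Rb)_i>0$. As $(u_k,b)$ is a null pair, Lemma 1 gives $\zeta\in\mathcal F$ with $\mathcal J\zeta=-u_kb^T$. Start from $t\zeta$, add $tb$ to $\Delta v_k$, and add $e_i$ to $\Delta u_k$. This critical direction has $q=\|v_k\|^2-2t(Rb)_i$, which is negative for large $t$. So the row condition holds, and by symmetry so does the column condition.

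For $i\in I_k$, we can therefore choose $a_{ik}$, equal to $e_i$ outside $K_k$, with $R^Ta_{ik}=0$ on $L_k$. For $j\in J_k$, we choose $b_{jk}$, equal to $e_j$ outside $L_k$, with $Rb_{jk}=0$ on $K_k$. Then $a_{ik}^TRb_{jk}=(S_k)_{ij}$. Both $(a_{ik},v_k)$ and $(u_k,b_{jk})$ are null pairs. Adding a suitable $\zeta\in\mathcal F$ to the direction $(\Delta u_k,\Delta v_k)=(a_{ik},b_{jk})$ thus gives a critical direction with $\mathcal J\Delta=0$ and $q=-2(S_k)_{ij}$. This proves (c).

Now assume (c). The partial derivatives outside $\hat{\mathcal S}$ are positive near $z$, so it suffices to consider feasible points $z'\in\hat{\mathcal S}$. Write
$$u_k'=y_k+\sum_{i\in I_k}\alpha_{ik}a_{ik},\qquad v'_k=y_k'+\sum_{j\in J_k}\beta_{jk}b_{jk},$$
with $(y_k,y_k')_k\in\mathcal S$ and $\alpha,\beta\ge0$. Let $\sum^*$ run over the triples with $(S_k)_{ij}<0$. Define on $\hat{\mathcal S}$
$$\tilde\phi=\phi-\sum\nolimits^*\alpha_{ik}\beta_{jk}\,a_{ik}b_{jk}^T,\qquad g=\tfrac12\|\tilde\phi-X\|^2-\sum_ky_k^TRy_k'.$$
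Since $f(z')-f(z)=\frac12\|\phi(z')-X\|^2-\sum_ku_k'^TRv_k'$, we obtain, as $z'\to z$,
$$f(z')-f(z)=g(z')+\sum\nolimits^*\big(|(S_k)_{ij}|+o(1)\big)\,\alpha_{ik}\beta_{jk}. \tag{2}$$

It remains to show that $g\ge0$ near $z$. Let $\mathcal G\subseteq\hat{\mathcal S}$ be the subspace where $Ry_k'=0$ on $K_k$ and $R^Ty_k=0$ on $L_k$ for all $k$. It contains $\mathcal F$. On $\mathcal G$, the pairs $(y_k,y_k')$, $(y_k,b_{jk})$ and $(a_{ik},y_k')$ are null, by the row and column conditions. The pair $(a_{ik},b_{jk})$ is null when $(S_k)_{ij}=0$.

Hence $\tilde\phi$ maps $\mathcal G$ to $\mathcal N$, and it is a submersion at $z$ by Lemma 1. Its fiber $\mathcal Z$ through $z$ consists of critical points of $g$ with $g=0$, and has tangent space $\mathcal T=\mathcal G\cap\ker\mathcal J$.

Because $\mathcal J(\mathcal G)=\mathcal J(\mathcal F)$, the coordinates $(\alpha,\beta)$ take all values on $\mathcal T$. So $\hat{\mathcal S}=\mathcal S+\mathcal T$. The Hessian of $g$ has $\mathcal T$ in its kernel and equals $q$ on $\mathcal S$. It is therefore positive semidefinite, and Lemma 3 for $\mathcal S'=\mathcal S$ shows that its kernel is exactly $\mathcal T$. Lemma 2 gives $g\ge c\operatorname{dist}(\cdot,\mathcal Z)^2$, and (a) follows from (2).

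Finally, (2) vanishes exactly at the points of $\mathcal Z$ where each $(\alpha_{\cdot k},\beta_{\cdot k})$ is supported on a biclique of $G_k$. There $\phi=\tilde\phi=X$. Every small $(\alpha,\beta)$ occurs on $\mathcal Z$, since the projection of $\mathcal Z$ to these coordinates is a submersion at $z$. □

Condition (c) can be checked with polynomially many arithmetic operations. When it fails, the proof obtains a critical direction of negative curvature by linear algebra. This is in contrast with Remark 1.

### 3.4 Stationary points and rate of convergence

**Theorem 2** *Let $M$ be regular. Then $UV^T$ takes finitely many values on the stationary points. Moreover, for every feasible $z$ there is a constant $C$ such that*
$$|f(z')-f(z)|\le C\,\pi(z')^2\quad\text{for all feasible $z'$ near $z$}.$$

*Proof* The proof of Lemma 1 applies at every point of the manifold $\Psi^{-1}(M)$. It shows that $R$ is constant on each of the finitely many connected components of this manifold.

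The function $\pi$ is lower semicontinuous, so the inequality is clear if $z$ is not stationary. Let $z$ be stationary. If $z'\notin\hat{\mathcal S}$, then $\pi(z')$ is again bounded away from zero. Otherwise, the support of $z'$ defines a subspace $\mathcal S'$ as in Lemma 3, and $\pi(z')$ is at least the norm of the gradient on $\mathcal S'$. Lemma 2 concludes the proof. □

The HALS algorithm [8] minimizes $f$ exactly over each column of $U$ and $V$ in turn. For $r=1$, these are the updates used in [12].

**Corollary 1** *Let $M$ be regular. If the iterates of HALS are well defined and $\min_k\|u_kv_k^T\|$ does not tend to zero, then they converge linearly to a stationary point.*

*Proof* We follow the usual argument [3]. The terms $u_kv_k^T$ are nonnegative and their sum is bounded. After balancing the factors, a subsequence of iterates therefore converges to a point $z^*$ with no zero column. HALS commutes with rescaling, so we may assume that some iterate $z^{t_0}$ is as close to $z^*$ as we wish.

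Put $e_t=f(z^t)-f(z^*)\ge0$. Near $z^*$, each subproblem is uniformly strongly convex, and the projected gradient of a block is zero just after its update. Hence, for some $a,b>0$,
$$e_t-e_{t+1}\ge a\|z^{t+1}-z^t\|^2,\qquad \pi(z^{t+1})\le b\|z^{t+1}-z^t\|.$$
Theorem 2 gives $e_{t+1}\le (Cb^2/a)(e_t-e_{t+1})$. So $e_t$ and the steps decrease geometrically, and the steps have total length $O(\sqrt{e_{t_0}})$. The iterates therefore stay near $z^*$ and converge linearly, with $\pi\to0$. □

## 4 Smoothed hardness

A *local search instance* consists of Boolean circuits for a cost $c:\{0,1\}^N\to\mathbb N$ and a successor $s:\{0,1\}^N\to\{0,1\}^N$, together with a starting vertex $x^0$. For each $x$, either $s(x)=x$, or $s(x)$ differs from $x$ in one bit and has smaller cost. Finding a fixed point of $s$ is PLS-hard: this is the problem FLIP of [14], with $s$ the first improving flip.

**Theorem 3** *Given a local search instance, one can construct in polynomial time a matrix $\bar M$, a rank $r$, a feasible point $z^0$, and numbers $\epsilon>0$ and $P$, with the following properties.*

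- *The numbers $1/\epsilon$ and $P$ are polynomially bounded, and $2\epsilon\le\bar M_{ij}\le1/\epsilon$ for all $i,j$.*
- *For **every** $M$ with $\|M-\bar M\|\le\epsilon$, every $2^{-P}$-stationary point $z$ of NMF with $f(z)\le f(z^0)$ yields a fixed point of $s$ in polynomial time.*

The idea is that noise in $M$ only acts on the product $UV^T$. We place the computation inside a set of factorizations having almost the same product, where a single row of $M$ pushes it forward. As in [12], negative residuals force exact zeros in the factors. These zeros prevent the noise from coupling distant parts of the computation.

### 4.1 A circuit without spurious stationary points

Write $[p]=\min(1,\max(0,p))$. A *circuit* has real inputs $x_1,\dots,x_N$ and gates $y=[p]$. Here $p=c_0+\sum_\xi c_\xi\xi$ is affine in the inputs and the earlier gates. The last gate is the output $o$. The circuit also has linear *side constraints* $\sum_\xi\alpha_\xi\xi\le\beta$.

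An *$\eta$-evaluation* assigns values to the inputs and gates so that all gate equations and side constraints hold up to $\eta$. We denote by $\bar x$ a nearest binary vector to $x$, and put $\tau_j=\min(x_j,1-x_j)$.

Given an evaluation and a direction $\dot x$, an *$\eta$-derivative* assigns to each gate a number
$$\dot y=\theta\sum_\xi c_\xi(1+\eta_\xi)\,\dot\xi,\qquad |\eta_\xi|\le\eta,\quad \theta\in[0,1],$$
where $\theta$ and $\eta_\xi$ may depend on the gate. We require $\theta=1$ if $p\in[0.1,0.9]$, and $\theta=0$ if $p\notin(-0.1,1.1)$. In the latter case, the gate is *saturated*.

**Lemma 4** *Given a local search instance, one can construct in polynomial time a circuit with $\nu$ gates, and a number $\eta_0\ge1/\mathrm{poly}(\nu)$, as follows. Its nonzero coefficients have magnitudes between $1/\mathrm{poly}(\nu)$ and $\mathrm{poly}(\nu)$. Its side constraints include $0\le x_j\le1$, and they hold at the exact evaluation of any binary input. Every $\eta$-evaluation with $\eta\le\eta_0$ has these properties:*

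1. *We have $|o-\frac13|\le2\eta+2^{-\nu}$.*
2. *If $\tau_i\ge0.07$, then $\tau_j\le0.03$ for all $j\ne i$, and the edge of the cube through $\bar x$ in direction $i$ joins a vertex to its successor.*
3. *If $s(\bar x)\ne\bar x$, there is a direction $\dot x=\pm e_i$ for which every $\eta_0$-derivative satisfies $\dot o\le-2^{-\mathrm{poly}(\nu)}$. It also satisfies $\alpha_\xi\dot\xi\le0$ for each term of each side constraint whose slack is at most $\eta_0$.*

*Proof* See Appendix A. □

By padding the instance, we may assume that $\nu$ is large. For the rest of Sect. 4, $O(\cdot)$ hides factors that are polynomial in $\nu$ and independent of a parameter $\delta$. We take $\delta$ to be a sufficiently small inverse polynomial, and set
$$\gamma=\delta^2,\quad\eta=\delta^3,\quad\kappa=\delta^5,\quad d=\delta^6,\quad\rho=\delta^7,\quad\epsilon=\delta^8 .$$

### 4.2 From the circuit to a positive matrix

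**Rectifiers.** Since $[p]=\max(0,1-\max(0,1-p))$, each gate consists of two rectifiers. We describe a rectifier $a=\max(0,p)$ by two variables with
$$a,b\ge0,\qquad ab=0,\qquad |a-b-p|\le\eta\,\omega . \tag{3}$$
Here $\omega\ge2$ is the sum of the absolute coefficients of the variables in $a-b-p$. From now on, a *variable* is an input or one of these $a$, $b$.

**The digraph.** We build an acyclic digraph whose $r$ nodes will be the factors. It has a common sink $\top$, and all other nodes are private to an input or a rectifier. Each variable receives a *cycle*, that is, a list of arcs in which consecutive arcs alternately share their tail and their head. The first and last arcs both have head $\top$.

An input has sources $k_1,k_2$, a sink $h$, and the cycle $(k_1,\top),(k_1,h),(k_2,h),(k_2,\top)$. A rectifier has sources $k_1,\dots,k_4$, a middle node $l$, sinks $h_1,h_2$, and the cycles
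$$b:\ (k_1,\top),(k_1,l),(k_2,l),(k_2,\top),$$
$$a:\ (k_3,\top),(k_3,h_1),(l,h_1),(l,h_2),(k_4,h_2),(k_4,\top).$$
The only paths of length two join the *long pairs* $\{k_1,k_2\}\times\{h_1,h_2\}$ of a rectifier. We call the pair $(k_1,h_1)$ *special*.

Let $L=O(1)$ be an integer larger than ten times the sum of the absolute values of all coefficients, constant included, in any expression $a-b-p$. Let $T\in\mathbb R^{r\times r}$ have unit diagonal, entries $L$ on the arcs, entries $2L^2$ on the nonspecial long pairs, and zeros elsewhere.

We encode the variables in nonnegative factorizations $T=WH$ with unit diagonals. These satisfy $W_e+H_e=L$ on each arc $e$. Along the cycle of a variable $\xi$, the intended values are
$$H_e=c_e+\xi\ \text{ in odd positions},\qquad H_e=c_e-\xi\ \text{ in even positions}. \tag{4}$$
The offset $c_e$ is $L$ on $(k_1,l)$, zero on $(l,h_1)$, and $L/2$ on all other arcs. Thus $W_{k_1l}=b$ and $H_{lh_1}=a$. The zero of $T$ at the special pair enforces $ab=0$, as in Example 1.

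**Constraints.** A *head constraint* at a node $l$ has the form $\sum_{k\in S}\alpha_kH_{kl}\le\beta$. A *tail constraint* at a node $k$ has the form $\sum_{l\in S}\alpha_lW_{kl}\le\beta$. In both, the sum is over arcs and the coefficients are positive. We impose the following constraints.

- For cyclically consecutive arcs $e,e'$ of a cycle, we require $H_e+H_{e'}\le c_e+c_{e'}+\eta$ if they share their head, and $W_e+W_{e'}\le2L-c_e-c_{e'}+\eta$ if they share their tail.
- Each side constraint, and each of the two inequalities forming the last condition of (3), becomes a head constraint at $\top$. A term with positive coefficient uses $\xi=H_e-L/2$ on the first arc of its cycle. A term with negative coefficient uses $-\xi=H_e-L/2$ on the last arc.
- In the same way, $o\le\frac13-\gamma$ becomes head constraint number $0$. By Lemma 4, it is always slightly violated.

Each head constraint gives a row $B_i\in\mathbb R^r$. This row has entries $\alpha_k$ on $S$ and $\beta>0$ at $l$. On the other nodes reachable from $S$, it has $\Lambda$ at middle nodes and $\Lambda^2$ at sinks. It is zero elsewhere.

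Inspection of the list gives two facts. No node of the support of $B_i$ precedes a node of $S$. The only nodes of this support that precede $l$ are those of $S$.

Let $H\ge0$ have unit diagonal, entries at most $3L^2$, and support inside that of $T$. For a large enough $\Lambda=O(1)$, forward substitution gives
$$(B_iH^{-1})_k\ \begin{cases}=\alpha_k&\text{if }k\in S,\\ =\text{the slack of the constraint}&\text{if }k=l,\\ \ge1&\text{elsewhere on the support of }B_i,\\ =0&\text{outside this support.}\end{cases} \tag{5}$$
Reversing all arcs, each tail constraint gives a column $C_j$. The same two facts hold, so $W^{-1}C_j$ satisfies the analogue of (5).

**The matrix.** Let $B$ have the rows $B_i$, with $B_0$ multiplied by $\kappa$, and let $C$ have the columns $C_j$. Whenever $T=WH$,
$$\begin{pmatrix}T&C\\B&BT^{-1}C\end{pmatrix}=\begin{pmatrix}W\\BH^{-1}\end{pmatrix}\begin{pmatrix}H&W^{-1}C\end{pmatrix}. \tag{6}$$
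We call the first $r$ rows and columns *anchors*, and index them by the nodes. Append to the left-hand side the sum of its rows, and then the sum of its columns. Call the result $\bar X$. Then $w^T\bar X=0$ and $\bar Xw'=0$, where $w$ and $w'$ have the form $(1,\dots,1,-1)^T$.

Let $Z$ be the indicator matrix of the zeros of $\bar X$ that lie in an anchor row or an anchor column. We define
$$\bar M=\bar X-d\,Z+2d\,ww'^T .$$
The second term is the penalty of [12]. The third term makes $\bar M$ positive and, as we will see, has almost no effect on the gradient.

**The starting point.** Evaluate the circuit exactly at $x^0$, and define $W$ and $H$ on the arcs by (4). On a long pair $(k,h)$, put $H_{kh}=0$ and $W_{kh}=T_{kh}-W_{kl}H_{lh}$. By (5), the two matrices on the right of (6) are nonnegative, except for the entry $(0,\top)$, which is $O(\kappa\gamma)=O(\rho)$. Replace this entry by zero, and append the sum of the rows to $U$ and to $V$. This gives $z^0$.

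Its product satisfies $X^0=\bar X+O(\rho)$, $\langle Z,X^0\rangle=0$ and $w^TX^0=0$. The appended entries of $X^0$ are at least $\kappa/2$, and the others are nonnegative. Hence all entries of $\bar M$ lie between $d/2$ and $O(1)$, as required.

### 4.3 The sublevel set

Let $\|M-\bar M\|\le\epsilon$, and let $z$ be feasible with $f(z)\le f(z^0)$. Denote by $W$ the anchor rows of $U$, and by $H$ the anchor columns of $V^T$. The *slack entry* of a constraint is the entry of $U$ or $V$ that corresponds to the second line of (5).

**Lemma 5** *After permuting and rescaling the factors, the following hold.*

1. *We have $X=\bar X+O(\rho)$, $W_{kk}=1$ and $H_{kk}=1+O(\rho)$. The matrices $U,V,W^{-1},H^{-1}$ are $O(1)$. The vectors $U^Tw$ and $V^Tw'$ are $O(\rho)$, as are the entries of $W$ and $H$ outside the support of $T$. The constraint rows of $U$ and $V$ obey (5) up to $O(\rho)$, with a factor $\kappa$ in row $0$.*
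2. *Define each variable by $\xi=H_e-L/2$ on the first arc of its cycle. These values give an $O(\eta)$-evaluation of the circuit. All entries of $W$ and $H$ on arcs are positive, except possibly the entries $W_{k_1l}$ and $H_{lh_1}$ of the rectifiers.*
3. *Each cycle has a constraint with positive slack entry. So does each pair of inequalities coming from (3).*

*Proof* Let $e=\|X-\bar X\|$. The sublevel condition gives $e=O(d)$.

For each node $k$, some factor contributes at least $1/(2r)$ to $X_{kk}$. If one factor did so for two nodes $k\ne l$, we would have $X_{kl}X_{lk}\ge1/(4r^2)$. This is impossible, since $T_{kl}T_{lk}=0$. We can thus label and scale the factors so that $W_{kk}=1$ and $H_{kk}\ge1/(2r)$.

Nonnegativity now gives $U_{ik}\le2rX_{ik}$ and $V_{jk}\le X_{kj}$. So $U$ and $V$ are $O(1)$, the entries of $W$ and $H$ outside the support of $T$ are $O(e)$, and $H_{kk}=1+O(e)$. Paths have length at most two, so $W^{-1}$ and $H^{-1}$ are $O(1)$. The anchor columns of $w^TX$ give $w^TUH=O(e)$. Hence $U^Tw=O(e)$, and likewise $V^Tw'=O(e)$. It follows that
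$$\langle\bar M-\bar X,\,X-\bar X\rangle=-d\langle Z,X\rangle+2d\,(U^Tw)^T(V^Tw')\le O(de^2).$$
The same inner product is zero for $X^0$. Expanding $f(z)\le f(z^0)$ around $\bar X$ therefore yields $e^2\le O(de^2)+2\epsilon e+O(\rho^2)$, so $e=O(\rho)$. The constraint rows of $U$ equal $BH^{-1}+O(\rho)$, and similarly for $V$. This proves 1.

Consequently, every constraint other than number $0$ has slack at least $-O(\rho)$, and $W_e+H_e=L+O(\rho)$ on the arcs. The slacks around a cycle add up to $4\eta$ or $6\eta$, up to $O(\rho)$. So one of their slack entries is positive, and (4) holds up to $O(\eta)$.

The first and last arcs of any cycle satisfy $H_e+H_{e'}\le L+\eta+O(\rho)$. The two slacks coming from (3) thus add up to at least $\eta\omega-O(\rho)$. This proves 3.

Finally, $W_{k_1l}H_{lh_1}\le X_{k_1h_1}=O(\rho)$, and $\sqrt\rho\le\eta$. Hence $a=\max(0,p)+O(\eta)$ and $b=\max(0,-p)+O(\eta)$. The values form an $O(\eta)$-evaluation, and all variables have magnitude at most $L/4$. Together with (4), this proves 2. □

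### 4.4 Stationary points

*Proof of Theorem 3* Let $z$ be as in Sect. 4.3 and $2^{-P}$-stationary. In the scaling of Lemma 5, we have $\pi(z)=O(2^{-P})$. The labeling, the inputs $x$ and their rounding $\bar x$ can be computed in polynomial time. We assume $s(\bar x)\ne\bar x$ and construct a feasible descent direction.

*Step 1: exact zeros.* Lemma 5 gives
$$RV=-dZV+O(\rho),\qquad R^TU=-dZ^TU+O(\rho).$$
Suppose that $Z_{ik}=1$ for an anchor column $k$. The partial derivative of $f$ in $U_{ik}$ is then at least $dH_{kk}-O(\rho)>\pi(z)$, so $U_{ik}=0$. Similarly, $V_{jk}=0$ when $Z_{kj}=1$ for an anchor row $k$. Applying the same argument to the entry $Z_{k_1h_1}=1$ gives
$$H_{lh_1}\ge0.01\ \Rightarrow\ W_{k_1l}=0,\qquad W_{k_1l}\ge0.01\ \Rightarrow\ H_{lh_1}=0. \tag{7}$$

*Step 2: a feasible direction that does not change the product.* We use
$$\Delta U=U\Gamma,\qquad\Delta V=-V\Gamma^T,$$
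with $\Gamma$ supported on the arcs and the long pairs. Then $\mathcal J\Delta=0$. On an arc $(k,l)$, we have $\Delta W_{kl}=\Gamma_{kl}$ and $\Delta H_{kl}=-\Gamma_{kl}H_{ll}$.

The supports prescribed by $T$, $B$ and $C$ are closed under reachability, apart from the special pairs. So the zeros of Step 1 are preserved, except possibly on those pairs. The appended rows of $U$ and $V$ are positive. By Lemma 5, feasibility only has to be checked on the slack entries, on the entries $W_{k_1l}$ and $H_{lh_1}$, and on the long pairs.

By Step 1, the slack entry of a head constraint changes by *exactly*
$$\Delta U_{il}=\sum_{k\in S}U_{ik}\Gamma_{kl}, \tag{8}$$
and $U_{ik}=\alpha_k(1+O(\rho))$ for $i\neq0$. The same holds, with the opposite sign, for tail constraints. Thus the noise changes the coefficients but creates no new term.

In each cycle, discard one constraint with positive slack entry, and require the other slack entries to have zero derivative. This determines $\Gamma$ on the cycle from one number $\dot\xi$, which we define as $-\Gamma_e$ on the first arc. Namely, $\Gamma_e=\mp(1+O(\rho))\dot\xi$, with the minus sign in odd positions. For an inequality $\sum\alpha_\xi\xi\le\beta$ other than number $0$, the change (8) is then $-\sum\alpha_\xi(1+O(\rho))\dot\xi$.

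Take $\dot x$ from Lemma 4, and treat the rectifiers in order. At most one of the two inequalities from (3) has a zero slack entry. Choose that one, or either one if both entries are positive, and require (8) to vanish. This reads
$$\dot a-\lambda\dot b=\dot p,\qquad\text{where }\lambda=1+O(\rho),\quad \dot p=\sum_\xi c_\xi(1+O(\rho))\dot\xi .$$
We set $\dot a=\theta\dot p$ and $\lambda\dot b=-(1-\theta)\dot p$. The changes $\Delta H_{lh_1}$ and $\Delta W_{k_1l}$ are positive multiples of $\dot a$ and $\dot b$. We choose $\theta$ as follows.

- If only $W_{k_1l}$ is zero, take $\theta=1$. If only $H_{lh_1}$ is zero, take $\theta=0$.
- If both are zero, take $\theta=1$ when $\dot p\ge0$, and $\theta=0$ otherwise.
- If both are positive, take $\theta\in(0,1)$ so that their product has zero derivative.

In all cases, both entries move feasibly, and
$$W_{k_1l}\,\Delta H_{lh_1}+H_{lh_1}\,\Delta W_{k_1l}=0. \tag{9}$$
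By (7), $\theta=1$ if $p\ge0.05$, and $\theta=0$ if $p\le-0.05$. Composing the two rectifiers of each gate, we obtain an $\eta_0$-derivative. Lemma 4 then shows that (8) is nonnegative for every side constraint with a zero slack entry, and that $\dot o\le-2^{-\mathrm{poly}(\nu)}$.

For a long pair $(k,h)$, the entry $\Gamma_{kh}$ appears in no slack entry, and
$$\Delta W_{kh}=\Gamma_{kh}+W_{kl}\Gamma_{lh},\qquad \Delta H_{kh}=-\Gamma_{kh}H_{hh}-\Gamma_{kl}H_{lh}.$$
If the pair is not special, then $T_{kh}=2L^2$ shows that at most one of $W_{kh}$ and $H_{kh}$ is zero. We choose $\Gamma_{kh}$ to keep the smaller one fixed. If the pair is special, we choose $\Gamma_{kh}$ so that $\Delta W_{kh}=0$, and then (9) gives $\Delta H_{kh}=0$. Altogether, $\|\Gamma\|\le2^{\mathrm{poly}(\nu)}$.

*Step 3: descent.* Let $(k,\top)$ be the first arc of the output. We have $U_{0k}\ge\kappa/2$, so
$$\Delta U_{0\top}=-U_{0k}\,\dot o\ge2^{-\mathrm{poly}(\nu)}.$$
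We use this room to improve row $0$.

Let $D=\kappa B_0H^{-1}-U(0,:)$. This vector is $O(\rho)$ and, by Step 1, vanishes outside the support of $B_0$. Property 1 of Lemma 4 gives $D_\top\le-\kappa\gamma/2=-\rho/2$. The other entries of $U(0,:)$ on this support are positive. We may therefore add $tD$ to row $0$ of $\Delta U$, with $t=\Delta U_{0\top}/|D_\top|$, and the direction remains feasible. The derivative of $f$ along it is $-t\,R(0,:)VD^T$.

Row $0$ of $\bar X$ equals $\kappa B_0T^{-1}$ times the anchor rows of $\bar X$. These rows are $WV^T+O(\rho)$, and $T^{-1}W=H^{-1}+O(\rho)$. Hence
$$R(0,:)=DV^T-dZ(0,:)+2d\,w'^T+O(\kappa\rho+\epsilon).$$
We have $Z(0,:)VD^T=0$, because $DH$ vanishes outside the support of $B_0$. We also have $w'^TV=O(\rho)$ and $\|DV^T\|\ge\|D\|/\|H^{-1}\|$. Therefore
$$R(0,:)VD^T\ \ge\ \frac{\|D\|^2}{\|H^{-1}\|^2}-O(\delta^8)\|D\|\ \ge\ \frac{\rho^2}{8\|H^{-1}\|^2}.$$
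We have found a feasible direction of norm at most $2^{\mathrm{poly}(\nu)}$ along which the derivative is at most $-2^{-\mathrm{poly}(\nu)}$. For a large enough polynomial $P$, this contradicts (1). □

### 4.5 Consequences for algorithms

In the smoothed model, an adversary chooses $\bar M\in[0,1]^{m\times n}$, a rank $r\le\min(m,n)$ and a rational starting point $z^0$. The data are $M=\bar M+\sigma G$, where $G$ has independent standard Gaussian entries. The algorithm reads the entries of $M$ bit by bit.

**Corollary 2** *Suppose that an algorithm finds, with probability at least $1/2$, a $2^{-P}$-stationary point with $f(z)\le f(z^0)$, in time polynomial in $m$, $n$, $P$, $1/\sigma$ and the bit size of $z^0$. Then every problem in PLS has a randomized polynomial-time algorithm.*

*Proof* Perturb the matrix of Theorem 3 with $\sigma=\epsilon/(2\sqrt{mn})$. By Markov's inequality, $\|\sigma G\|\le\epsilon$ with probability at least $3/4$. Scaling $\bar M$ into $[0,1]^{m\times n}$ changes $\sigma$ and the tolerance by polynomial factors. The algorithm thus yields a fixed point with probability at least $1/4$. □

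An *alternating method* changes only $U$ or only $V$ at each step, possibly rescales the factors, and never increases $f$. This covers HALS, alternating nonnegative least squares, the multiplicative updates and PALM [5].

**Corollary 3** *For every $N$, there are a starting point $z^0$ and a ball of positive matrices with the following property. For every $M$ in the ball, every alternating method started at $z^0$ needs at least $2^N-1$ steps to reach a $2^{-P}$-stationary point. The dimensions, the entries, the inverse of the radius and $P$ are bounded by polynomials in $N$.*

*Proof* Apply Theorem 3 with $s$ the successor in the reflected Gray code, $c$ the number of remaining steps, and $x^0$ the first vertex. All iterates satisfy Lemma 5.

Suppose that a step keeps $V$ fixed. Then the labeling of the factors is unchanged. Indeed, suppose that a row of $H$ had label $k$ for one iterate and label $l\ne k$ for the other, where we may assume $T_{lk}=0$. The ratio of its $k$th entry to its $l$th entry would be both at least $1/O(1)$ and $O(\rho)$. Hence the normalized $H$, and so $x$, changes by $O(\rho)$. If the step keeps $U$ fixed, the same argument applies to $W$.

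By property 2 of Lemma 4, $\bar x$ moves by at most one position in the Gray code per step. By Theorem 3, it must reach the last position. □

## 5 Relation with earlier work

For rank-one biclique instances, the local minima and saddle points were described in [12], and the penalty threshold was sharpened in [10]. Theorem 1 treats every rank and almost every matrix. Convergence to second-order stationary points of NMF was studied in [16]. For general quadratic programs, finding a local minimum is NP-hard [1].

Generic optimality conditions are classical when a generic *linear function of the variables* is added to the objective [9,20]. They then give isolated, strictly complementary minimizers. Example 1 shows that both conclusions fail when only $M$ is perturbed. The dimension count in Lemma 1 is in the spirit of Terracini's lemma and projective biduality. The Łojasiewicz inequality was used to prove convergence of NMF algorithms in [5,23], with rates that depend on an unspecified exponent. Theorem 2 determines this exponent for generic data.

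The hardness results [18,21,22] concern global solutions. The encoding of algebraic systems in nonnegative factorizations is due to Shitov [18], whose construction uses exact data. The directions $(U\Gamma,-V\Gamma^T)$ are the infinitesimal motions of Krone and Kubjas [13]. Circuits with truncated linear gates, and the need to control their perturbed derivatives, appear in the proof that KKT points of quadratic programs are CLS-hard [11].

For local max-cut, noise is known to help: local search has smoothed polynomial complexity on complete graphs [2], and quasi-polynomial complexity on all graphs [7]. Smoothed hardness is known for Nash equilibria [6], where it follows from hardness at inverse-polynomial accuracy. That route is not available here, because projected gradient descent reaches inverse-polynomial stationarity in polynomial time. We are not aware of an earlier smoothed hardness result for stationary points of NMF.

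## 6 Conclusion

For almost all data and at every rank, the local minima of NMF are recognized by linear algebra, the minimizers around them are described by bicliques, and the Łojasiewicz exponent is 1/2. Nevertheless, descending to a stationary point remains PLS-hard when all the data are perturbed. Corollaries 1 and 3 both apply to almost every matrix in the same ball, so linear convergence can come with an exponentially long run.

The hardness results use a growing rank, a prescribed starting point and a tolerance of polynomially many bits. They do not settle the smoothed complexity at fixed rank, or the behavior of local methods from a random starting point.

## Appendix A: Proof of Lemma 4

Below, $\approx$ denotes equality up to $\eta_0\,\mathrm{poly}(\nu)$. We choose $\eta_0$ so that these errors are much smaller than $1/N$. We assume $N\ge2$.

**Boolean gates.** Round $x_j$ by the gate $[20x_j-9.5]$, which is saturated when $\tau_j\le0.45$. Implement negation by $1-y$, and conjunction by $[3y+3y'-4]$. If a Boolean subcircuit only reads inputs with $\tau_j\le0.45$, all its gates are saturated. Its outputs are then approximately correct and have derivative zero. In any case, they lie in $[-\eta_0,1+\eta_0]$.

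A *slot* is a pair $(i,\beta)$ with $\beta\in\{0,1\}$. It designates the edge of the cube through $\bar x$ in direction $i$, oriented toward the endpoint whose $i$th bit is $\beta$. Its *progress* $t$ is $x_i$ if $\beta=1$, and $1-x_i$ otherwise.

For each slot, we compute the following bits from the rounded inputs *other than the $i$th*:

- A bit $e_{i\beta}$, equal to 1 if the head of the edge is the successor of its tail.
- For each binary digit $l=1,\dots,N'$ of the cost, most significant first, three bits. They state that $e_{i\beta}=1$ and that, along the edge, digit $l$ respectively *stays* at 1, *falls* or *rises*.

We also compute the bits $s_j$ of $s(\bar x)$, from all the rounded inputs.

**Side constraints.** Put
$$\omega_j=[20x_j]+[20-20x_j]-1\approx[20\tau_j],\qquad \mu_j=[10x_j-1]+[9-10x_j]-1\approx[10\tau_j-1].$$
The side constraints are
$$0\le x_j\le1,\qquad\sum_j\omega_j\le\tfrac32,\qquad\omega_j\le\tfrac34+e_{j0}+e_{j1}. \tag{10}$$
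They hold at binary inputs. If $\tau_i\ge0.07$, then $\omega_i\approx1$. The second constraint then gives $\tau_j\le0.03$ for $j\ne i$, and the third forces one of $e_{i0},e_{i1}$ to be approximately 1. This is property 2.

**Output.** For each slot, each digit and each of its three bits $b$, form the *term*
$$\Big[\psi(t)-12(1-b)-12\sum_{j\ne i}\mu_j\Big].$$
Here $\psi(t)$ is $2$ for "stays", $2-3t$ for "falls", and $20t-9.5$ for "rises". Since $\psi\le10.5$ on $[0,1]$, a term is saturated at zero if $b\approx0$, or if $\mu_j\approx1$ for some $j\ne i$.

Let $\Sigma_l$ be the sum of all the terms of digit $l$. Put
$$y_l=\big[2\Sigma_l-\tfrac12\big],\qquad g=\sum_j\Big(\big[\tfrac{1+x_j}3-s_j\big]+\big[s_j-\tfrac{1+x_j}3\big]\Big),\qquad o_{N'+1}=\big[\tfrac14+\tfrac g{4N}\big].$$
For unit input directions, the derivatives of all gates defined so far are bounded by some $3^Q$, with $Q\ge1$ polynomial.

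Let $A(y)=[(1+y)/4]$, and let $A^Q$ be its $Q$-fold composition. For $l=N',\dots,1$, put
$$o_l=\big[\tfrac14+\tfrac14y_l+\tfrac14A^Q(o_{l+1})\big].$$
The output $o$ is obtained by applying $A$ to $o_1$ as many times as there are gates so far. Since $A$ contracts toward $1/3$ by a factor 4, property 1 follows.

All gates in this chain have arguments in $[0.1,0.9]$. Thus $\dot o_l$ is a multiple of $\dot y_l$, with coefficient close to $1/4$, plus $\lambda_l\dot o_{l+1}$, where $5^{-Q-1}\le\lambda_l\le3^{-Q}$. By induction, $|\dot o_l|\le3^Q$. We therefore have $\dot o\le-2^{-\mathrm{poly}(\nu)}$ in each of the following two situations.

- **(S1)** All $\dot y_l$ are nonpositive, all $\tau_j$ are at most $0.45$, and the moving input $x_i$ moves toward $s(\bar x)_i$. In this case, exactly one gate of $g$ has a nonzero derivative, which is close to $-1/3$.
- **(S2)** For some $l$, we have $\dot y_1=\dots=\dot y_{l-1}=0$ and $\dot y_l\le-5$.

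**The direction.** Assume $s(\bar x)\ne\bar x$. There are three cases.

1. Some $\tau_i$ is at least $0.07$. We move $x_i$ toward the head of the edge given by property 2. Both gates of $\omega_i$ are saturated, so all terms of the second constraint of (10) have derivative zero. The constraints of the third type have slack at least $0.2$, and the bounds on $x_i$ are slack.
2. All $\tau_j$ are below $0.07$, and some $i$ with $s(\bar x)_i=\bar x_i$ has $\tau_i\ge1/(200N)$. We move $x_i$ toward $\bar x_i$. The gates of $\omega_i$ have nonpositive derivatives, all Boolean gates are saturated, and the bounds on $x_i$ are slack.
3. Otherwise, we move the coordinate $i$ flipped by $s$ away from $\bar x_i$. This respects the bounds on $x_i$, and the constraints of the second and third types are slack.

This proves the claim on the side constraints. In each case, $x_i$ moves toward $s(\bar x)_i$. In case 1, when $\bar x$ is the head of the edge, this uses that $s$ cannot return to the tail, whose cost is larger.

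**The derivative of the output.** Suppose first that all $\tau_j$ are at most $1/4$. Then all Boolean bits are correct, and each slot has $t\le\frac14$ or $t\ge\frac34$, according to whether $\bar x$ is its tail or its head.

If digit $l$ of $c(\bar x)$ is 0, every term of $\Sigma_l$ is saturated at zero. If this digit is 1, consider the slot used in case 1, or the slot leaving $\bar x$ in cases 2 and 3. Its sum of $\mu_j$ is approximately zero, so one of its terms is approximately 1. In both situations $y_l$ is saturated. Hence (S1) holds.

Suppose now that $\tau_i>1/4$, so that we are in case 1 and $\mu_i\approx1$. The terms of the slots in other directions are saturated at zero. The bits of the two slots in direction $i$ are correct and have derivative zero. For each digit, at most one term remains, and it belongs to the edge being followed.

A staying term has derivative zero, and a falling term has a nonpositive derivative. If $\tau_i\le0.45$, the rising terms are saturated, so (S1) holds again.

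If $\tau_i>0.45$, let $l$ be the most significant digit that changes along the edge. The earlier digits have $\dot y=0$. Digit $l$ falls, because the cost decreases. The argument of its term is approximately in $[0.35,0.65]$, and that of $y_l$ is approximately in $[0.2,0.8]$. Hence $\dot y_l\approx-6$, and (S2) holds. This proves property 3. □
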